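# Which Road Networks Can Implement the Wisdom of the Crowd?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner learns about changing road conditions only from selfish agents, who cross an acyclic network one at a time, from a common origin to a common destination. Roads follow independent stationary processes, there is no congestion, and every route is explorable. We prove that the worst-case ratio between the best incentive-compatible long-run cost and the first-best cost is either one or infinite, depending on the network. If agents are told their whole route, the ratio is one exactly on series compositions of bundles of disjoint routes. If they are advised turn by turn and learn their costs only on arrival, it is one exactly on a larger class, which includes all trees. On these networks the total loss is bounded when roads are finite ergodic Markov chains with reported states. We also give a formula for the second-best long-run cost on every network.

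## 1 Introduction

A navigation service knows the condition of a road only if one of its users has recently driven on it. It must therefore send some drivers along routes that they would not choose if they knew what it knows. Kremer, Mansour, and Perry (2014), henceforth KMP, used this example to motivate the study of incentivized exploration. With two actions whose rewards are fixed, they showed that a planner who controls only information loses a bounded amount relative to the first best.

Navigation differs from that model in two ways. Conditions change, so exploration never ends and its cost cannot be spread over an unbounded future. Routes also overlap, so what is learned on one route may benefit only the users of another. Can information alone still implement the first best?

KMP suggest a reason for optimism. They observe that an agent who does not know his place in line has the same interests as the planner, since both care about the average agent. We show that on a network this reasoning can fail as badly as possible, and we determine the networks on which its conclusion holds.

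In the model of Section 2, the network is acyclic, with one origin and one destination. Roads follow independent stationary processes that traffic does not affect. We assume *explorability*: for each route, the planner can eventually give some agent a strict incentive to take it. This holds, for instance, if every road is subject to rare, severe, and lasting jams. The *price of incentives* of a network is the worst ratio, over these environments, of the second-best to the first-best long-run cost.

Cut the network into *segments* at the vertices that lie on every route. A segment is a *bundle* if its routes share no edges. It is *nested* if, for each edge, the routes using that edge are exactly those that begin with some fixed path. The main result, proved in Sections 3 and 5, is the following classification.

| What the agent learns before each turn | The price is 1 if | Otherwise |
|---|---|---|
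| His whole route | every segment is a bundle | ∞ |
| The next edge | every segment is nested | ∞ |
| The next edge and his costs so far | every segment is a bundle | ∞ |

The positive results hold with exact incentives, for agents who know their place in line. The negative results hold even for agents who know nothing about it, and they use only finite-state Markov roads. The middle row shows that the *timing* of advice to a single agent can change the long-run cost by an unbounded factor. This row also suits choices that are made in stages before any payoff is experienced, such as choosing a hospital and then a surgeon.

Along the way we prove that, in an explorable environment on any network, agents' knowledge of their place in line has no effect on the long-run cost. This gives a formula for the second best in terms of unconstrained learning problems.

Section 4 returns to the networks in the first two rows whose price is one. If past information has bounded value, as with finite ergodic Markov roads whose states are reported, the *total* loss is bounded independently of the number of agents. Section 6 discusses transfers.

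### 1.1 Related Literature

Most work following KMP keeps the unknown state fixed. Mansour, Slivkins, and Syrgkanis (2020) treat many noisy actions by hiding rare exploration among honest recommendations. Cohen and Mansour (2019) and Sellke and Slivkins (2021), following KMP, use the gains from earlier exploration to finance more of it, which in the latter paper gives exponential growth. Our Lemma 4 uses both ideas. Mansour, Slivkins, Syrgkanis, and Wu (2016) study explorability under correlated priors, and Hu, Ngo, Slivkins, and Wu (2022) study overlapping actions. With a fixed state, exploration eventually becomes negligible, so the obstruction found here does not arise.

For changing conditions, the closest positive result is due to Li, Courcoubetis, and Duan (2019). With one safe road and one two-state Markov road, they show that drivers from whom the history is hidden follow the optimal recommendations in steady state. Li and Duan (2023) obtain a price of anarchy of at most two on parallel paths. Meigs, Parise, Ozdaglar, and Acemoglu (2020) study two roads with forward-looking drivers. These last two papers include congestion, which we omit, but their routes do not overlap. Ramalingam, Bastani, and Roth (2026) need no common prior, and obtain approximate incentives when rewards drift slowly and arrival times are uncertain.

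Characterizations by network topology are familiar from congestion games; see Milchtaich (2006) and Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2018). In our model the only externality is the information that an agent produces. The principle of telling a player only his next move comes from Myerson (1986).

## 2 Model

A *network* is a finite directed acyclic graph, possibly with parallel edges, with origin $o$ and destination $z$. A *route* is a path from $o$ to $z$. There are $m$ edges, each on some route.

An *environment* assigns to each edge $e$ a stationary process $(c^e_t,Y^e_t)_{t\in\mathbb Z}$. The cost $c^e_t$ is nonnegative and has finite mean. The report $Y^e_t$ takes values in a standard Borel space. The processes are independent across edges, and their laws are common knowledge. We write $c_t(P)=\sum_{e\in P}c^e_t$ and $H=\sum_e E[c^e_0]$.

Agent $t=1,2,\dots$ travels once and minimizes his expected cost. He knows $t$ but does not see the history. The planner observes the reports on the edges the agent uses. She commits to a *policy*, which selects a route $A_t$ from earlier reports and private randomness. Restricting messages to recommendations is without loss of generality (Myerson 1986).

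We compare two protocols. Under *route advice* the agent is told $A_t$ at the origin. Under *turn-by-turn advice* he is told only the next edge, and the advice stops if he disobeys. Until Section 5, he learns his costs only on arrival.

For a path $h$ starting at $o$ and a route $Q$, define the *slack*

$$d_t(h,Q)=E\big[\mathbf 1\{A_t\text{ begins with }h\}\,\big(c_t(Q)-c_t(A_t)\big)\big].$$

**Definition 1** *Under route advice, a constraint is a pair $(h,Q)$ of distinct routes. Under turn-by-turn advice, it is a pair $(h,Q)$ in which $h$ is nonempty and $Q$ follows $h$ up to, but not including, its last edge. A policy is incentive compatible (IC) if every constraint has nonnegative slack in every period.*

Since

$$d_t(h,Q)=\sum_{P\text{ begins with }h}d_t(P,Q),\tag{1}$$

IC under route advice implies IC under turn-by-turn advice. The *default policy*, which always recommends one route of least prior expected cost, is IC under both.

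Let $V_T$ be the least expected total cost of the first $T$ agents. It is attained, by backward induction. Let $W_T$ be the infimum of this cost over IC policies. By stationarity $V_T$ is subadditive, so $v=\lim V_T/T=\inf V_T/T$ exists.

As in KMP, some assumption is needed for exploration to begin.

**Definition 2** *An environment is explorable if for every route $P$ there are a period $n$ and a policy, IC through period $n$ under route advice, with $d_n(P,Q)>0$ for all $Q\ne P$.*

We will see that $w=\lim W_T/T$ exists in every explorable environment. The *price of incentives* of a network under a protocol is the supremum of $w/v$ over explorable environments, with $0/0=1$.

The vertices that lie on every route cut the network into *segments*, arranged in series. We regard each segment as a network. Every internal vertex of a segment is avoided by one of its routes.

**Definition 3** *A segment is a bundle if its routes are pairwise edge-disjoint. It is nested if for every edge $e$ there is a possibly empty path $h_e$ from its origin such that a route contains $e$ if and only if it begins with $h_e$.*

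Bundles are nested. So is a segment formed from a tree directed away from its root by identifying the leaves.

## 3 The Price of Incentives

After an example and some preliminaries, we show that the planner can switch to any policy whose constraints hold with room to spare on long intervals (Lemma 4). It follows that only time-averaged constraints matter in the long run (Theorem 5). In a nested segment, a violated average constraint would let the planner improve on the first best (Lemma 6). In all remaining cases we construct environments in which incentives prevent her from keeping track of a valuable road (Lemmas 7 and 8).

### 3.1 Example

A trunk road $f$ leaves the origin and splits into two roads, $a$ and $b$, which end at the destination. A direct bypass costs 1. Road $b$ costs 2. Road $a$ costs $N$ once every $N$ periods and is otherwise free. Independently in each period, the trunk costs $N^3$ with probability $N^{-2}$ and is otherwise free. An agent who uses the trunk reports its cost for the next period.

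The planner would like to keep the trunk under observation, because entering it without a report costs $N$ in expectation. She sends agents along $fa$, uses $fb$ when $a$ is expensive, and uses the bypass when she is warned about the trunk. The cost per agent is $O(1/N)$.

Under route advice nobody takes $fb$, since the bypass is always cheaper. In every $N$ periods the planner must then pay for $a$, or enter the trunk without a report, or use only the bypass. The long-run cost per agent is at least 1.

Under turn-by-turn advice an agent at the origin hears only "take $f$," which is good advice on average. If he is later told to take $b$, the bypass is no longer available and $a$ is expensive, so he obeys. If we reverse the direction of travel, however, he hears "take $b$" while the bypass is still available, and the failure returns. The original network is nested and its reversal is not.

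### 3.2 Preliminary

We use two operations on policies. A lottery over policies averages their costs and slacks. To *start* a policy after period $s$ is to run it as if period $s+1$ were the first, ignoring earlier reports. By stationarity this shifts its costs and slacks by $s$ periods. All lotteries and starting times below are private, mutually independent, and independent of the environment.

The first lemma, proved in the appendix, gives a simple condition for explorability.

**Lemma 1** *Suppose that each edge $e$ has a set $J_e$ of reports, of positive probability, such that $E[c^e_k\mid Y^e_0\in J_e]>H$ for $k=1,\dots,m$. Then the environment is explorable.*

**Lemma 2** *In an explorable environment there are $n_0\ge1$, $\sigma\in(0,1]$, and a policy, called the starter, that is IC under both protocols and gives every constraint slack at least $\sigma$ in every period $t>n_0$.*

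**Proof:** Fix a route $P$, with its policy and period $n$ from Definition 2. Use the default policy for a number of periods uniform on $\{0,\dots,n-1\}$. Then start the policy for $P$ afresh every $n$ periods. This is IC. Every $t\ge n$ is the last period of a cycle with probability $1/n$, so the slack of $(P,Q)$ at $t$ is at least $d_n(P,Q)/n$. Now choose $P$ uniformly at random and apply (1). □

**Lemma 3** *(i) $V_T$ is the sum of the first-best costs of the segments. (ii) A starter for the network yields a starter for each segment, with the same $n_0$ and $\sigma$. (iii) Under either protocol, running IC policies independently on the segments is IC.*

**Proof:** A policy for the network yields one for a segment if the other segments are simulated. Conversely, policies for the segments can be run side by side. This proves (i). A route-advice slack of the induced policy is a sum of route-advice slacks of the original, for deviations that change only this segment. This proves (ii).

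For (iii), the advice and costs in different segments are independent. Under route advice an agent therefore cannot gain in any segment. Under turn-by-turn advice he cannot gain in the segment where he first disobeys. In a later segment he takes some path $q$ without advice. Split the expected extra cost of doing so according to the first edge at which the advice would have left $q$. This writes it as a sum of that segment's slacks, so it is nonnegative. □

### 3.3 Incentive-Compatibility Constraints

Fix an explorable environment and either protocol. Say that a policy has *margin* $(\Delta,K)$, where $\Delta,K>0$, if each constraint either has nonnegative slack in every period or satisfies

$$\sum_{t\in I}d_t\ \ge\ \Delta|I|-K\quad\text{for every interval }I\text{ of periods.}\tag{2}$$

**Lemma 4** *Let $\pi^0$ be IC and let $\pi$ have margin $(\Delta,K)$. Take integers $t_0\ge0$, $L\ge3K/\Delta$, and $r\ge1$, and a probability $p$ with $2^rp\sigma\ge\Delta$. There is a random integer $0\le\tau<(r+1)L$ for which the following policy is IC.*

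1. *Follow $\pi^0$ through period $t_0$.*
2. *With probability $p$ start the starter, and otherwise continue with $\pi^0$.*
3. *After period $t_0+n_0+\tau$, start $\pi$.*

*For IC through period $T$, the hypotheses are needed only through period $T$.*

**Proof:** Put $Z=2^{r+1}-1$ and $\varepsilon=K/L\le\Delta/3$. Let $\tau=JL+U$, where $U$ is uniform on $\{0,\dots,L-1\}$ and $\Pr[J=j]=2^j/Z$ for $j=0,\dots,r$. Through period $t_0+n_0$ the policy is a lottery over IC policies.

Fix a constraint. Let $d_t$ be its slack under $\pi$, with $d_t=0$ for $t\le0$. For $t\ge1$, its slack under the new policy in period $t_0+n_0+t$ is at least

$$p\sigma\Pr[\tau\ge t]+E[d_{t-\tau}].\tag{3}$$

Only constraints satisfying (2) need attention. Put $x_s=E[d_{s-U}]$. Then $x_s=0$ for $s\le0$. By (2), $x_s\ge-\varepsilon$ for all $s$, and $x_s\ge\Delta-\varepsilon\ge2\varepsilon$ for $s\ge L$.

Let $kL<t\le(k+1)L$. If $1\le k\le r$, then

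$$E[d_{t-\tau}]=\frac1Z\sum_{j=0}^r2^jx_{t-jL}\ \ge\ \frac{2\varepsilon(2^k-1)-\varepsilon2^k}{Z}\ \ge\ 0.$$

If $k>r$, every term of the sum is positive. If $k=0$, then $E[d_{t-\tau}]\ge-\varepsilon/Z$, while $\Pr[\tau\ge t]\ge(Z-1)/Z\ge2^r/Z$. In this case (3) is at least $(\Delta-\varepsilon)/Z>0$. □

Let $\overline W_n$ be the infimum of the $n$-period cost subject only to $\sum_{t\le n}d_t\ge0$ for each constraint. This is the planner's problem when every agent believes that his place in line is uniform on $\{1,\dots,n\}$.

For nonnegative weights $\lambda$ on the constraints, define the *virtual cost*

$$c^\lambda_t(P)=c_t(P)+\sum_{(h,Q):\ P\text{ begins with }h}\lambda(h,Q)\,\big(c_t(P)-c_t(Q)\big).$$

Thus $E[c_t^\lambda(A_t)]=E[c_t(A_t)]-\lambda\cdot d_t$. Let $V_n(\lambda)$ be the least expected $n$-period virtual cost, without incentive constraints. By subadditivity, $v(\lambda)=\lim V_n(\lambda)/n=\inf V_n(\lambda)/n$ exists.

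**Theorem 5** *For every network, every explorable environment, and either protocol, $w$ exists and*

$$w=\inf_n\frac{\overline W_n}{n}=\max_{\lambda\ge0}v(\lambda).$$

**Proof:** Clearly $W_T/T\ge\inf_n\overline W_n/n$. Conversely, take an $n$-period policy with nonnegative total slacks and average cost $x$, and start it afresh every $n$ periods. Any $n$ consecutive slacks have a nonnegative sum, and each slack is at least $-H$.

Use this policy with probability $1-\eta$ and the starter with probability $\eta$. The lottery has margin $(\eta\sigma,\ \eta\sigma n_0+nH)$. By Lemma 4, with $\pi^0$ the default policy and $p=r=1$, an IC policy switches to it within a bounded time. Hence $\limsup W_T/T\le x+\eta H$. Letting $\eta\to0$ proves the first equality.

For the second, let $\mathcal K$ be the set of vectors $(x,d)$ of average cost and average slacks, over all policies and finite horizons. It is convex, because two policies can be repeated up to a common horizon and then mixed. It is bounded, and the starter supplies a point at which every slack is positive. Lagrangian duality under Slater's condition gives

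$$\inf\{x:(x,d)\in\mathcal K,\ d\ge0\}=\max_{\lambda\ge0}\ \inf_{(x,d)\in\mathcal K}(x-\lambda\cdot d).$$

The left side is $\inf_n\overline W_n/n$, and the inner infimum on the right is $v(\lambda)$. □

This proof uses only joint stationarity, so Theorem 5 also holds for dependent edges.

### 3.4 Nested Segments

For a set $S$ of edges, an *$S$-policy* may use any route but ignores all reports from edges outside $S$. Let $D(h)$ be the set of edges that lie only on routes beginning with $h$.

**Lemma 6** *Let $(h,Q)$ be a turn-by-turn constraint in a nested segment.*

*(i) Every route beginning with $h$ is contained in $D(h)\cup Q$.*

*(ii) For every $S$-policy $\pi$ there is an $(S\setminus D(h))$-policy whose expected cost in each period $t$ equals that of $\pi$ plus $d_t(h,Q)$.*

**Proof:** Let $P$ begin with $h$ and let $e\in P$. Both $h$ and $h_e$ are initial parts of $P$. If $h_e$ is strictly shorter than $h$, then $Q$ begins with $h_e$, so $e\in Q$. Otherwise every route containing $e$ begins with $h$, so $e\in D(h)$. This proves (i).

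For (ii), the planner privately draws independent copies of the processes on $D(h)$. She runs $\pi$ in the hybrid environment made of these copies and the real processes on the other edges. When $\pi$ selects a route that does not begin with $h$, she uses it; such a route avoids $D(h)$. When $\pi$ selects a route beginning with $h$, she uses $Q$ instead. By (i), every report that $\pi$ expects comes either from $Q$ or from a copy, so the simulation can continue.

By independence, the hybrid environment has the same law as the real one. The routes actually driven avoid $D(h)$, so their real and hybrid costs agree. The expected cost in period $t$ is therefore

$$E\big[\mathbf 1\{A_t\text{ does not begin with }h\}\,c_t(A_t)+\mathbf 1\{A_t\text{ begins with }h\}\,c_t(Q)\big],$$

computed under $\pi$. This equals $E[c_t(A_t)]+d_t(h,Q)$. □

In a nested segment, then, the planner can make an agent's deviation on behalf of all agents at once. The information she loses concerns only roads that she no longer uses.

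### 3.5 The Remaining Segments

We first generalize the two uncertain roads of the example. Fix an integer $N\ge2$, a positive integer $n$ coprime to $N$, and $\beta\ge0$. Put $M=nN$.

- The *periodic edge* $a$ has a *bad* period once every $N$ periods, at a uniformly random phase. It costs $M$ in bad periods and 0 otherwise. Its report reveals the phase.
- The *tracked edge* $f$ has a *checkpoint* once every $n$ periods, at a uniformly random phase. At each checkpoint a new value $\xi$ is drawn independently, equal to $MN^2$ with probability $N^{-2}$ and to 0 otherwise. This value is the cost of $f$ in the next $n$ periods. At checkpoints there is also a surcharge $\beta$. The report reveals the phase, the current cost and, at a checkpoint, the new $\xi$.

Both are stationary finite-state Markov chains whose states are reported. All other edges will have known constant costs. Once every $M$ periods a checkpoint falls in a bad period. We call such a period *critical*.

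**Lemma 7** *(i) Suppose there are a route through $a$ and $f$ whose other edges are free, a route through $f$ but not $a$ whose other edges cost $F$ in total, and a bypass avoiding both that costs 1. Then $v\le3/N+\beta/n+F/M$.*

*(ii) Suppose that routes avoiding $f$ have virtual cost at least 1. Suppose also that routes through $f$ have virtual cost at least $c^f_t$ in every period and at least $M$ in critical periods. Then $v(\lambda)\ge1$.*

**Proof:** (i) Learn both phases in period 1. Afterward use the bypass in bad periods that are not checkpoints, and whenever the current $\xi$ is known to be positive. In all other periods use $f$, by the first route if $a$ is free and by the second if it is not.

In the long run, the bypass costs at most $1/N+1/N^2$ per period, surcharges cost at most $\beta/n$, and the second route adds at most $F/M$. A positive $\xi$ is paid at most once, and only if the checkpoint at which it was drawn was missed. That requires the preceding $\xi$ to be positive. These payments therefore average at most $N^{-2}M/n=1/N$ per period. Adding the terms gives the bound.

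(ii) Condition on the phases, and consider the $M$ periods beginning with a critical period $s$. If $f$ is never used in them, or is used at $s$, their virtual cost is at least $M$.

Consider the event that $f$ is first used at a given $t>s$. It is determined by the reports of $f$ before $s$, the other edges, and the planner's randomness. The value $\xi$ in force at $t$ was drawn at $s$ or later, so it is independent of this event, and its mean is $M$. Hence the expected virtual cost of the $M$ periods is at least $M$. Virtual costs are nonnegative, so summing over complete cycles proves the claim. □

**Lemma 8** *Consider a segment that is not nested, under turn-by-turn advice, or a segment that is not a bundle, under route advice. For every $N\ge2$ there are an environment of the above form and weights $\lambda\ge0$ with $v\le5/N$ and $v(\lambda)\ge1$.*

**Proof:** Call a vertex a *fork* if at least two edges leave it.

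*Case 1: some fork $y$ is reached from $o$ by two different paths.* Walk backward from $y$ to the first vertex $u$ with at least two entering edges; possibly $u=y$. Every path from $o$ to $y$ passes through $u$. Since $u$ is internal, some route avoids $u$, and hence avoids $y$.

Take $n=N^2+1$ and $\beta=N$, and fix a topological order. Assign costs as follows.

- One edge entering $u$ is the periodic edge $a$. The others cost $n$.
- One edge leaving $y$ is the tracked edge $f$. The others cost 1.
- Every edge from a vertex before $y$ to a vertex after $y$ costs 1.
- All remaining edges are free.

A route avoiding $y$ has exactly one edge of the third kind, and a route through $y$ has none. Thus every route avoiding $f$ costs at least 1, and a route avoiding $u$ costs exactly 1. Lemma 7(i), with $F=n$, gives $v\le5/N$.

For each path $h$ that enters $u$ by an edge other than $a$ and ends with $f$, choose a route $Q_h$ that follows $h$ to $y$ and leaves by another edge. Put weight $n-1$ on $(h,Q_h)$. Under route advice, expand these constraints by (1). A route beginning with such an $h$ has virtual cost

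$$n+c^f_t+(n-1)(c^f_t-1)=1+n\,c^f_t.\tag{4}$$

At a checkpoint this is at least $n\beta=M$. Every other route through $f$ has virtual cost $c^a_t+c^f_t$. Lemma 7(ii) applies.

*Case 2: every fork is reached by only one path.* The segment has at least two routes, so every route contains a fork. The edge by which a route leaves its last fork belongs to no other route. Call it the route's *private edge*.

We claim that there are distinct routes $P_1,P_2$ sharing an edge $f$, a route $Q$ avoiding $f$, and a constraint $(h,Q)$ such that $P_2$ begins with $h$ and $P_1$ does not.

Under route advice, the segment is not a bundle, so two routes $P_1,P_2$ share an edge $f$. This edge has an internal endpoint, so some route $Q$ avoids it. Take $h=P_2$.

Under turn-by-turn advice, let $f$ violate the definition of a nested segment. Let $g$ be the longest common initial path of the routes containing $f$. Some route $Q$ begins with $g$ and avoids $f$, so $g$ is not a whole route. By maximality, two routes containing $f$ leave $g$ by different edges. At least one of them, $P_2$, leaves $g$ by a different edge from $Q$. Call the other $P_1$, and let $h$ be $g$ followed by the next edge of $P_2$. This proves the claim.

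Now take $n=1$ and $\beta=0$, so that $M=N$. Let $f$, which is not private, be the tracked edge. Let the private edge of $P_1$ be the periodic edge. The private edge of $P_2$ costs 2, that of $Q$ costs 1, and those of all other routes cost $N$. The remaining edges are free. Lemma 7(i), with $F=2$, gives $v\le5/N$.

Put weight $N$ on $(h,Q)$. Every route beginning with $h$ costs at least 2, while $Q$ costs 1, so its virtual cost exceeds its cost by at least $N$. Thus all routes other than $P_1$ and $Q$ always have virtual cost at least $N$, and so does $P_1$ in critical periods. Lemma 7(ii) applies. □

### 3.6 The Classification

**Theorem 9** *Under route advice, the price of incentives of a network is 1 if every segment is a bundle, and is infinite otherwise. Under turn-by-turn advice, it is 1 if every segment is nested, and is infinite otherwise. The price remains infinite in these cases if edges are finite-state Markov chains with reported states and agents regard their place in line as uniform.*

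**Proof:** Consider a nested segment and an optimal $n$-period policy. By Lemma 6(ii), a turn-by-turn constraint with $\sum_{t\le n}d_t<0$ would yield a cheaper policy. Hence $\overline W_n=V_n$. In a bundle the first edge determines the route, so the two protocols have the same constraints, and the equality holds for route advice too.

If the network's environment is explorable, so is each segment's, by Lemma 3(ii). Theorem 5 gives $w=v$ in each segment. Parts (i) and (iii) of Lemma 3 then give $w=v$ for the network.

Now suppose some segment fails the relevant condition. Give it the environment of Lemma 8, and make the other segments free. Each slack of the segment is then a sum of slacks of the network: sum over the paths leading to the segment and, under route advice, also over those following it. So the network has $v\le5/N$ and $v(\lambda)\ge1$ for some $\lambda\ge0$.

It remains to make the environment explorable. Let $H$ be its total mean cost. Independently with probability $\eta$, give each edge a permanent extra cost $H+2$, shown in its reports. For small $\eta$ the new total mean cost is below $H+2$, so Lemma 1 applies.

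The extra costs are independent of the old processes. Every policy in the new environment is therefore a randomized policy in the old one, and its costs and slacks differ between the two by at most $m\eta(H+2)$ per period. For small $\eta$ the new environment has $v\le6/N$ and $v(\lambda)\ge1/2$. By Theorem 5,

$$W_T\ \ge\ \overline W_T\ \ge\ T/2\quad\text{for every }T.$$

Since $N$ is arbitrary, the price is infinite. □

## 4 Bounded Total Loss

KMP obtain a bounded total loss because exploration in their model ends. We now show that the loss can be bounded even when a positive fraction of all agents must explore.

Scale costs so that $H\le1$. Let $V_n(S)$ be the least $n$-period cost of an $S$-policy, and let $v(S)=\lim V_n(S)/n$. Let $U_n(S)$ be the least cost when the policy is also given the entire history of the edges in $S$ through period 0. We say that *past information has bounded value* if, for some integer $C\ge1$,

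$$V_n(S)\le U_n(S)+C\quad\text{for all }n\text{ and }S.\tag{5}$$

The next lemma is proved in the appendix.

**Lemma 10** *Condition (5) holds if each edge is a finite, irreducible, aperiodic Markov chain whose state is reported and determines its cost.*

**Theorem 11** *Suppose that every segment is nested and advice is turn by turn, or that every segment is a bundle. In an explorable environment satisfying $H\le1$ and (5), for every $T$,*

$$W_T-V_T\ \le\ 2mn_0+46\,mC\,\big(2+\log_2(1/\sigma)\big),$$

*where $n_0$ and $\sigma$ are the constants of Lemma 2.*

The planner begins by monitoring the most valuable roads and adds the others in stages. A road of little value takes long to add, but the delay costs correspondingly little. For this reason no gap between the values of different policies appears in the bound.

**Proof:** Applying (5) to sets $S$ inside one segment shows that each segment satisfies it. By Lemma 3 it suffices to treat one nested segment under turn-by-turn advice.

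*Margins.* The sequence $V_n(S)$ is subadditive. The sequence $U_n(S)$ is superadditive, because any stretch of a policy can be reproduced by a policy that is given the earlier history. Together with (5), this yields

$$nv(S)-C\le U_n(S)\le nv(S)\le V_n(S)\le nv(S)+C.$$

Every $S$-policy therefore costs at least $|I|v(S)-C$ on an interval $I$.

Let $\pi_S$ be an optimal $T$-period $S$-policy. Bound its cost before $I$ from below using $V$, and its cost after $I$ using $U$. It follows that its cost on $I$ is at most

$$|I|v(S)+2C.\tag{6}$$

Suppose that deleting any nonempty subset of $S$ raises $v(S)$ by at least $\Delta>0$. We claim that $\pi_S$ has margin $(\Delta,3C)$ through period $T$. Take a constraint $(h,Q)$. If $S$ meets $D(h)$, Lemma 6(ii) gives

$$\sum_{t\in I}d_t(h,Q)\ \ge\ \big(|I|\,v(S\setminus D(h))-C\big)-\big(|I|\,v(S)+2C\big)\ \ge\ \Delta|I|-3C.$$

Otherwise, by Lemma 6(i), replacing the routes that begin with $h$ by $Q$ in a single period loses no report from $S$. Optimality then gives $d_t(h,Q)\ge0$ in every period.

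*The monitored sets.* For $k\ge0$ let $S_k$ minimize $v(S)+2^{-k}|S|$. Take $S_0=\emptyset$, which is a minimizer since $H\le1$, and keep $S_k=S_{k-1}$ whenever possible. Then $\pi_{S_k}$ has margin $(2^{-k},3C)$.

Put $s_k=|S_k|-|S_{k-1}|$. The optimality of the two sets gives

$$2^{-k}s_k\le v(S_{k-1})-v(S_k)\le2^{1-k}s_k.$$

Thus $s_k\ge0$, and $s_k=0$ implies $S_k=S_{k-1}$. Call $k$ *active* if $s_k>0$. There are at most $m$ active indices. The final set has value $v$, because $v(S_k)\le v+2^{-k}m$ for all $k$. Writing $g_k=v(S_{k-1})-v\le1$, we get

$$\sum_{k\ge1}2^kg_k\ \le\ \sum_{l\ge1}2^{1-l}s_l\sum_{k=1}^{l}2^k\ \le\ 4m.\tag{7}$$

*The mechanism.* Let $r=\max\{1,\lceil\log_2(1/\sigma)\rceil\}$. Begin with the default policy. For each active $k$ in increasing order, use Lemma 4 to switch to $\pi_{S_k}$, with

$$\Delta=p=2^{-k},\qquad K=3C,\qquad L=9C\,2^k.$$

Allot $n_0+(r+1)L$ periods to this stage, and begin the next stage when it ends. The resulting policy is IC through period $T$.

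Condition on the lotteries and starting times. By (6), each of the at most $m$ runs of a policy $\pi_{S_k}$ costs at most $v(S_k)$ per period, plus $2C$. During stage $k$ the policies in use have rate at most $v+g_k$, except for the starter. The starter is used with probability $2^{-k}$ and costs at most 1 per period. After the last stage the rate is $v$. Using (7),

$$\begin{aligned}W_T-Tv&\le2mC+\sum_{k\text{ active}}\big(n_0+9C(r+1)2^k\big)\big(g_k+2^{-k}\big)\\&\le2mC+2mn_0+45\,mC(r+1).\end{aligned}$$

The theorem follows from $V_T\ge Tv$ and $2\le r+1\le2+\log_2(1/\sigma)$. □

## 5 Agents Who Observe the Road

Suppose now that advice is turn by turn, but the agent sees the cost of each edge as he drives it. An unusually slow road may then tell him that he has been sent to explore. IC now requires, in particular, that each slack $d_t(h,Q)$ remain nonnegative when restricted to any event determined by the costs he has seen. Define the price of incentives as before, with $\limsup W_T/T$ in place of $w$.

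**Theorem 12** *When agents observe their costs along the way, the price of incentives under turn-by-turn advice is 1 if every segment is a bundle, and is infinite otherwise. The last sentence of Theorem 9 continues to hold.*

**Proof:** If every segment is a bundle, choices are made only at the origins of segments. Run the policies of Theorem 9 independently on the segments. The costs an agent has seen are independent of the advice and costs ahead of him, so the proof of Lemma 3(iii) still applies.

Otherwise take a segment that is not a bundle. Observation only adds constraints, so the earlier lower bound applies if the segment is not nested or falls under Case 1 of Lemma 8. Suppose that it is nested and that each fork is reached by one path.

There is a fork $y\ne o$. If there were none, the first edge would determine the route. An edge $e$ shared by two routes would then have $h_e$ empty and would lie on every route. This is impossible, since $e$ has an internal endpoint.

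Let $a$ be the unique edge entering $y$. Use the construction of Case 1 with $u=y$, except that $a$ costs $n$ in bad periods. The policy of Lemma 7(i), now using $a$ itself in critical periods, gives $v\le5/N$.

Put weight $n-1$ on a constraint for leaving $y$ by an edge other than $f$, restricted to the event $c^a_t=n$. Routes through $f$ have virtual cost (4) in bad periods and $c^f_t$ in other periods. The proof of Lemma 7(ii) gives $v(\lambda)\ge1$.

Finally, extend the environment to the network and add rare permanent costs as in Theorem 9. This changes the conditioning event with probability at most $\eta$. Costs are bounded, so expected costs and slacks change by $O(\eta)$ per period. For small $\eta$, every policy with nonnegative total slacks costs at least $T/2$, while $v\le6/N$. □

## 6 Concluding Remarks: Monetary Transfers

Our results separate two uses of money. In a nested segment satisfying (5), with turn-by-turn advice and costs learned on arrival, money can replace explorability. Run the mechanism of Theorem 11 without the starter. By the proof of Lemma 4, the negative slacks of each constraint sum to at most $3C2^{-r}$ in absolute value per stage. Bonuses for completing the recommended route cover these deficits, at an expected expense equal to their sum. Since the loss is at most $46mC(r+1)$, an arbitrarily small expected budget gives a bounded total loss.

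In the environments that make the price infinite, no initial budget helps. Nonnegative payments with expected total $o(T)$ relax each summed constraint by $o(T)$, so total travel cost remains at least $Tv(\lambda)-o(T)$. To approach the first best there, the planner must pay at a positive rate forever.

The classification concerns the worst case, and its lower bounds use rare, very large costs. A particular environment on any network may have a small loss, and Theorem 5 gives that loss exactly. We leave open how the classification changes with congestion or with several origins and destinations.

## A Appendix

**Proof of Lemma 1:** Fix a route $P$. For each edge $e\notin P$, the planner records only when it was first used and whether that first report was in $J_e$. She ignores reports from $P$. In each period she recommends a route of least expected cost given this record, breaking ties by a fixed order in which $P$ comes last. Every record contributes a nonnegative amount to every slack, so the policy is IC.

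Consider the sequence of records in which every first report from an edge $e\notin P$ is in $J_e$. By independence it has positive probability through period $m$. Given any of these records, edges on $P$ and unused edges have their prior means. Through period $m$, every used edge outside $P$ has expected cost above $H$, whereas $P$ has expected cost at most $H$.

Each recommended route is therefore either $P$ or contains a previously unused edge outside $P$. There are fewer than $m$ such edges, so $P$ is recommended in some period $n\le m$. By the tie-breaking rule it is then the unique minimizer. Hence $d_n(P,Q)>0$ for all $Q\ne P$. □

**Proof of Lemma 10:** Let $\pi$ attain $U_n(S)$. A planner who is not given the past draws an independent copy of each chain in $S$, including its past. She runs $\pi$ on the copies and uses the routes it selects. When an edge $e\in S$ is used and its real state equals the state of its copy, she *splices* it: from then on she feeds $\pi$ the real chain of $e$.

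Given the history of all real and copied chains, the chains fed to $\pi$ make independent transitions with the correct probabilities. Together with the edges outside $S$, they therefore have the law of the original environment, and the simulated expected cost is $U_n(S)$. Real and simulated costs differ only when an edge of $S$ is used before it is spliced, and then by at most that edge's largest cost.

Fix $e\in S$. Choose $k$ and $\rho>0$ such that all transition probabilities of its chain over $k$ or more steps are at least $\rho$. Consider the run in which $e$ is never spliced. It agrees with the actual run until the splice, and in it the copy of $e$ and the times at which $e$ is used are independent of the real chain of $e$.

Uses number $k,2k,\dots$ are at least $k$ periods apart. At each of them the two states agree with conditional probability at least $\rho$, given disagreement at the earlier ones. The expected number of uses before the splice is thus at most $k/\rho$, whatever $n$, $S$, and $\pi$ may be. Summing over the edges proves (5). □
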